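\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\overline{\mathcal{R}}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\RHom}{RHom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\Spec}{Spec}

\begin{document}

\title{The Rank Threshold for Free Modules over Finite Local Rings}
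\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Over a finite chain ring $\R$ that is not a field, the free modules are known to be dense among the submodules of $\R^n$ of rank $K$ at rates $K/n$ below $1/2$, and sparse at rates above $1/2$. We determine how far this extends among finite commutative local rings that are not fields. No such ring has a threshold above $1/2$. If the residue field has more than two elements, the threshold equals $1/2$ exactly when $\R$ is Frobenius and $\R/\soc\R$ is a quotient of a Du Val (ADE) surface singularity. In all other cases with such a residue field, free modules are already sparse at rate $0.499$. For every prime $p$ and all $a,b,c\ge2$, the ring $(\Z/p^a\Z)[y,z]/(y^b,z^c)$ has threshold $1/2$ if and only if $1/a+1/b+1/c>1$. We also compute the density at $n=2K$.
\end{abstract}

\maketitle

\section{Introduction}

Linear codes over a finite ring $\R$ are the submodules of $\R^n$, and the usual random ensembles produce free ones. It is therefore natural to ask whether free modules are typical. Byrne, Horlemann, Khathuria and Weger \cite{BHKW} studied this for finite chain rings, fixing either the length of the module or its rank, that is, its minimal number of generators. For fixed length the density is the reciprocal of a $q$-multisum, which was evaluated by Dousse and Osburn \cite{DO}. Distance properties of free codes were then treated in \cite{HWW}. For fixed rank $K$ there is a phase transition: free modules have density $1$ at rates $K/n$ below $1/2$ and density $0$ at rates above $1/2$. At $n=2K$ the density is bounded below by the reciprocal of an Andrews--Gordon series \cite[Theorems 11 and 12]{BHKW}.

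In this paper we ask whether a different ring can improve the threshold $1/2$, and which rings attain it. We consider finite commutative local rings that are not fields. Each of them has a positive threshold, and none has a threshold above $1/2$ (Theorem \ref{thm:general}). Our main result, Theorem \ref{thm:main}, classifies the extremal rings when the residue field has size $q>2$. They are the Frobenius rings for which $\R/\soc\R$ is a quotient of a Du Val singularity, possibly of mixed characteristic. For all other rings with $q>2$, explicit families of non-free modules outnumber the free ones from rate $0.499$ onwards. For $q=2$ we obtain the same alternative except for a narrow class of rings of embedding dimension three, which we leave undecided. For every $q$, we show that the density at $n=2K$ is positive exactly for Frobenius rings of embedding dimension at most two, and that the Andrews--Gordon bound of \cite{BHKW} is an equality (Theorem \ref{thm:window}).

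For Frobenius rings, the problem reduces to the growth of the Cohen--Lenstra series \cite{CL} of $\R/\soc\R$. Such series are known for smooth curves and surfaces \cite{CL,FF}, and Huang \cite{Huang} began their study for singular curves. Their relation to the Andrews--Gordon identities goes back to Cohen \cite{Cohen}. Our upper bound combines the tilting bundle of Van den Bergh \cite{VdB} with Lusztig's induction on nilpotent varieties \cite{Lusztig}. Related point counts for quivers appear in \cite{BSV}, and Hilbert schemes of Du Val surfaces are studied by quiver methods in \cite{CY}. Our lower bound iterates Iarrobino's Grassmannian construction \cite{Iar}, using the weights of the simple elliptic singularities \cite{Saito}. The analysis of blow-ups follows Lipman \cite[\S24]{Lipman}. We are not aware of earlier work on the rank threshold beyond chain rings.

Section \ref{sec:prelim} contains the definitions and a counting formula. Section \ref{sec:growth} bounds the Cohen--Lenstra series, and Section \ref{sec:dens} derives the densities. Section \ref{sec:codes} treats some alphabets used in coding theory, and Section \ref{sec:concl} lists open problems.

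\section{Preliminaries}\label{sec:prelim}

All rings are commutative, apart from the algebra $\Lambda$ in Section \ref{sec:few}. We write $(1/q)_j=\prod_{i=1}^j(1-q^{-i})$ and $\xi=(1/q)_\infty$, and we set $1/(1/q)_j=0$ for $j<0$.

\subsection{Modules over Finite Local Rings}

Throughout, $\R$ is a finite local ring that is not a field. It has maximal ideal $\m$, residue field $k$ of size $q$, and $q^s$ elements. The \emph{rank} of a module $M$ is $\mu(M)=\dim_kM/\m M$. The \emph{embedding dimension} of $\R$ is $e(\R)=\mu(\m)$. We put $M^*=\Hom(M,\R)$ and $\Rb=\R/\soc\R$. For a presentation $X\cong\R^g/L$, the number $\delta(X)=\mu(L)-g$ depends only on $X$, by Schanuel's lemma.

The ring $\R$ is \emph{Frobenius} if $\dim_k\soc\R=1$. In that case $\R$ is self-injective and $|X^*|=|X|$. Moreover, $X$ has no direct summand $\R$ if and only if $X$ is an $\Rb$-module, and $e(\Rb)=e(\R)$ whenever $e(\R)\ge2$.

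\begin{definition}
For $1\le K\le n$, let $\varphi(n,K)$ be the proportion of free modules among the submodules of $\R^n$ of rank $K$. The free modules are \emph{dense} (resp.\ \emph{sparse}) \emph{at rate} $\rho\in(0,1)$ if $\varphi(n,K)$ tends to $1$ (resp.\ $0$) whenever $n\to\infty$ and $K/n\to\rho$. The \emph{threshold} $\tau(\R)$ is the supremum of all $\rho_0\le1$ such that they are dense at every rate below $\rho_0$.
\end{definition}

For a local ring $B$ with finite residue field, put $m_d(B)=\sum1/|\Aut X|$, summed over the isomorphism classes of $B$-modules of length $d$. The \emph{Cohen--Lenstra series} of $B$ is $Z_B(t)=\sum_{d\ge0}m_d(B)t^d$.

\subsection{Du Val Rings}

Let $(S,\n)$ denote a regular local ring of dimension three with finite residue field, and let $x,y,z$ denote a regular system of parameters. An example is $S=\Z_p[[y,z]]$ with $x=p$. By Cohen's structure theorem, every finite local ring of embedding dimension at most three is a quotient of a complete ring of this kind.

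\begin{definition}
\emph{Resolvable} elements are defined recursively. Every $f\in\n\setminus\n^2$ is resolvable. An element $f\in\n^2\setminus\n^3$ is resolvable if the strict transform of $f=0$ in the blow-up of $\n$ has finitely many singular closed points, and its local equation at each of them is resolvable. A \emph{Du Val ring} is a ring $S/(f)$ with $S$ complete and $f$ resolvable. A finite local ring is \emph{of Du Val type} if it is a quotient of a Du Val ring.
\end{definition}

The singular Du Val rings are the rational double points, or ADE singularities, described here as absolutely isolated double points \cite[\S24]{Lipman}. We use only the definition.

Now give $x,y,z$ one of the weight vectors
\[
w=(1,1,1),\quad(1,1,2),\quad(1,2,3),\qquad\text{with sums}\quad|w|=3,\ 4,\ 6 .
\]
Let $S_{\ge j}$ be the ideal generated by the monomials of weight at least $j$. The associated graded ring is a weighted polynomial ring over the residue field.

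\begin{definition}
A finite local ring $B$ is \emph{obstructed} if $e(B)\ge4$, or if $B\cong S/I$ with $S$ complete and $I\subseteq S_{\ge|w|}$ for some parameters $x,y,z$ and one of the three vectors $w$.
\end{definition}

\subsection{Counting Modules}

By Nakayama's lemma, the number of surjections $\R^n\to M$ is
\begin{equation}\label{eq:sur}
|M|^n\,(1/q)_n/(1/q)_{n-\mu(M)} .
\end{equation}

\begin{proposition}\label{prop:count}
We have
\begin{equation}\label{eq:count}
\frac1{\varphi(n,K)}=\sum_X\frac{|X^*|^K\,\omega(X)}{|X|^{n-K}\,|\Aut X|},\qquad
\omega(X)=\frac{(1/q)_K\,(1/q)_{n-K}}{(1/q)_{K-\mu(X)}\,(1/q)_{n-K-\delta(X)}},
\end{equation}
where $X$ runs over the isomorphism classes of finite modules with no direct summand $\R$. If $\R$ is Frobenius, then
\begin{equation}\label{eq:frob}
\frac1{\varphi(n,K)}=\sum_{X\text{ over }\Rb}\frac{\omega(X)}{|X|^{n-2K}\,|\Aut X|}.
\end{equation}
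\end{proposition}

\begin{proof}
Let $G\in\R^{K\times n}$ have column space $L\subseteq\R^K$ and row space $M$, and put $X=\R^K/L$. Then $M\cong\R^K/L^\perp$ and $L^\perp\cong X^*$. Hence $M$ has rank $K$ if and only if $L^\perp\subseteq\m\R^K$, which means that $X$ has no summand $\R$. In that case $M$ is free if and only if $X^*=0$, that is, $X=0$.

By \eqref{eq:sur}, there are $|L|^n(1/q)_n/(1/q)_{n-\mu(L)}$ matrices with column space $L$, and each $M$ of rank $K$ has $|M|^K(1/q)_K$ generator matrices. Dividing by the contribution of $L=\R^K$ gives
\begin{equation}\label{eq:L}
\frac1{\varphi(n,K)}=\sum_L\frac{|X^*|^K}{|X|^n}\cdot\frac{(1/q)_{n-K}}{(1/q)_{n-\mu(L)}},
\end{equation}
summed over those $L$ for which $X$ has no summand $\R$. A given $X$ arises from
\[
\frac{|X|^K(1/q)_K}{(1/q)_{K-\mu(X)}|\Aut X|}
\]
submodules $L$, and $\mu(L)=K+\delta(X)$. Both formulas follow.
\end{proof}

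We will use three properties of $\omega$. We always have $0\le\omega(X)\le\xi^{-1}$. If $\mu(X)\le K$ and $\delta(X)\le n-K$, then $\omega(X)\ge\xi^2$. For fixed $X$, we have $\omega(X)\to1$ as $K,n-K\to\infty$.

\section{The Growth of the Cohen--Lenstra Series}\label{sec:growth}

\subsection{Obstructed Rings}

\begin{proposition}\label{prop:many}
Let $B$ be a finite local ring with residue field of size $q$, as in one of the rows of Table \ref{tab}. For every even $g>0$ there are at least $q^{(\gamma+\lambda)g^2}$ submodules $L\subseteq B^g$ of colength $\lambda g$ with $\mu(L)\le Dg$. The isomorphism classes of the quotients $X=B^g/L$ satisfy $\sum1/|\Aut X|\ge q^{\gamma g^2}$.
\end{proposition}

\begin{table}[ht]
\begin{tabular}{|l|c|c|c|}\hline
$B$&$\lambda$&$\gamma$&$D$\\\hline
$e(B)=e\ge3$&$2$&$e-3$&$e$\\
$S/I$ with $I\subseteq S_{\ge3}$, $w=(1,1,1)$&$7$&$2$&$10$\\
$S/I$ with $I\subseteq S_{\ge4}$, $w=(1,1,2)$&$6$&$1$&$9$\\
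$S/I$ with $I\subseteq S_{\ge6}$, $w=(1,2,3)$&$9$&$1/2$&$8$\\\hline
\end{tabular}
\caption{Families of non-free modules}\label{tab}
\end{table}

\begin{proof}
The second claim follows from the first, since each $X$ arises from at most $|X|^g/|\Aut X|$ submodules $L$.

For the first row, let $x_1,\dots,x_e$ generate the maximal ideal $\m_B$. Choose $g\times g$ matrices $\Phi_2,\dots,\Phi_e$ over $B$. Let $L$ be generated by the columns of $x_1^2I_g$ and of the matrices $x_iI_g-x_1\Phi_i$. The quotient satisfies $\m_BX=x_1X$, so $\m_B^2X=0$. The image of $L$ in $(\m_B/\m_B^2)^g$ has dimension $(e-1)g$ and determines the $\Phi_i$ modulo $\m_B$. This gives $q^{(e-1)g^2}$ submodules of colength $2g$.

For the other rows, put $F=S^g$ and $F_{\ge j}=S_{\ge j}F$. For $L\subseteq F$, write $L_j=(L\cap F_{\ge j})/(L\cap F_{\ge j+1})$. Suppose that $L\supseteq F_{\ge j}$. Put $V=L/(\n L+F_{\ge j+1})$, and let $V_0$ be the image of $F_{\ge j}$ in $V$. Assume that $\dim V\ge v$ and $\dim V_0\ge h$. Taking complements in $V$ of a fixed $h$-dimensional subspace of $V_0$, we obtain at least
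\[
q^{h(v-h)}
\]
submodules $L'\supseteq F_{\ge j+1}$ of colength $h$ in $L$ with $L'+F_{\ge j}=L$. In particular, $L'$ determines $L$. We call this \emph{step $j$}, and we repeat it until $L\supseteq F_{\ge|w|}$.

\emph{Weights $(1,1,1)$.} Start with $L=F_{\ge2}$, of colength $4g$. Step $2$ with $(v,h)=(6g,3g)$ gives $q^{9g^2}$ submodules of colength $7g$.

\emph{Weights $(1,1,2)$.} Start with $L=F_{\ge2}$, of colength $3g$. We have $\dim F_2=4g$ and $\dim F_3=6g$. In step $2$ take $(v,h)=(4g,2g)$, so that $\dim L_2=2g$. In step $3$, the image of $\n L$ modulo $F_{\ge4}$ is $xL_2+yL_2$, of dimension at most $4g$. Thus $\dim V\ge4g$ and $\dim V_0\ge2g$, and we take $(v,h)=(4g,g)$. This gives $q^{7g^2}$ submodules of colength $6g$.

\emph{Weights $(1,2,3)$.} Write $g=2a$ and start with $L=F_{\ge3}$, of colength $8a$. The spaces $F_3,F_4,F_5$ have dimensions $6a,8a,10a$.
\begin{itemize}
\item In step $3$ take $(v,h)=(6a,4a)$, so that $\dim L_3=2a$.
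\item In step $4$, the image of $\n L$ modulo $F_{\ge5}$ is $xL_3$. Thus $\dim V=8a$ and $\dim V_0=6a$. Take $(v,h)=(8a,3a)$, so that $\dim L_4=5a$.
\item In step $5$, the module $L/F_{\ge6}$ has length $17a$. In it, $xL$, $yL$ and $zL$ have lengths $7a$, $2a$ and $0$, so $\dim V\ge8a$. Since multiplication by $x$ is injective on graded pieces, the image of $\n L$ meets $F_5$ in $xL_4+yL_3$. Hence $\dim V_0\ge3a$. Take $(v,h)=(8a,3a)$.
\end{itemize}
This gives $q^{38a^2}=q^{19g^2/2}$ submodules of colength $18a=9g$.

All these submodules contain $IF$, so it remains to bound $\mu(L)$. The graded module $\bigoplus L_j$ needs at most $\dim L_j-\dim L_{j-1}$ generators in degree $j$, again because $x$ acts injectively. In degrees up to $|w|$, these numbers add up to $\dim F_{|w|}$, which is $10g$, $9g$ or $7g$. The only minimal generator of $S_{\ge|w|}$ of larger weight is $y^2z$, in the last case, and it contributes $g$ more generators.
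\end{proof}

\subsection{Rings of Du Val Type}\label{sec:few}

We use the following result, which requires no base field.

\begin{theorem}[{\cite[Proposition 3.2.5 and Corollary 3.2.8]{VdB}}]\label{thm:vdb}
Let $A$ be a noetherian ring, and let $\pi:Y\to\Spec A$ be projective, with fibres of dimension at most one and $R\pi_*\OO_Y=\OO_{\Spec A}$. There is a vector bundle $\mathcal P$ on $Y$, having $\OO_Y$ as a direct summand, such that $\RHom(\mathcal P,-)$ is an equivalence from $D^b(\mathrm{coh}\,Y)$ to the bounded derived category of finitely generated right modules over $\Lambda=\End\mathcal P$.
\end{theorem}

\begin{proposition}\label{prop:few}
If $B$ is of Du Val type, then $m_d(B)\le C^d$ for some constant $C$ and all $d$. If $e(B)\le2$, then $Z_B(1)<\infty$.
\end{proposition}

\begin{proof}
Let $B$ be a quotient of a Du Val ring $A$. It suffices to bound $m_d(A)$.

\emph{Step 1: the resolution.} Blowing up singular closed points repeatedly gives a projective morphism $\pi:Y\to\Spec A$ with $Y$ regular and fibres of dimension at most one. Consider one blow-up $\sigma$ of the ambient regular threefold, with exceptional plane $H$. The surface $\Sigma$ has strict transform $\Sigma'=\sigma^*\Sigma-2H$. Since $\OO_{\mathbb P^2}(-1)$ and $\OO_{\mathbb P^2}(-2)$ have no cohomology, we have $R\sigma_*\OO(2H)=R\sigma_*\OO=\OO$. Hence $R\sigma_*\OO_{\Sigma'}=\OO_\Sigma$. The relative canonical divisor of $\sigma$ is $2H$, so the relative dualizing sheaf of $\Sigma'\to\Sigma$ is trivial by adjunction. Consequently,
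\[
R\pi_*\OO_Y=\OO,\qquad\pi^!\OO\cong\OO_Y .
\]
In particular, $Y$ is connected and $A$ is a domain. Let $\Lambda$ be the finite $A$-algebra of Theorem \ref{thm:vdb}. If $A$ is regular, we take $Y=\Spec A$ and $\Lambda=A$.

\emph{Step 2: the Euler form.} For finite $\Lambda$-modules $E,F$, write $|\Ext^i(E,F)|=q^{\ext^i(E,F)}$ and $\hom=\ext^0$. Every object of $D^b(\mathrm{coh}\,Y)$ is perfect, so Grothendieck duality gives
\[
\RHom_A(\RHom(E,F),A)\cong\RHom(F,E).
\]
As $A$ is Gorenstein of dimension two, it follows that
\begin{equation}\label{eq:cy}
\ext^i(E,F)=\ext^{2-i}(F,E).
\end{equation}
Thus $\chi=\ext^0-\ext^1+\ext^2$ is a symmetric form, additive on exact sequences.

Let $T_1,\dots,T_m$ be the simple $\Lambda$-modules and put $\chi_{ij}=\chi(T_i,T_j)$. By \eqref{eq:cy}, we have $\chi_{ij}\le0$ for $i\ne j$. For a closed point $P\in Y$, consider the finite module $N=\Hom(\mathcal P,k(P))$. It contains each $T_j$ with some multiplicity $d_j>0$, because every nonzero summand of $\mathcal P$ has a nonzero fibre at $P$. The complex on $Y$ corresponding to $T_i$ has generic rank zero, and a free resolution of it near $P$ shows that $\chi(T_i,N)=0$. Hence $\sum_j\chi_{ij}d_j=0$ for all $i$. If $E$ has composition multiplicities $a_i$, we conclude that
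\[
\chi(E,E)=-\sum_{i<j}\chi_{ij}d_id_j\Big(\frac{a_i}{d_i}-\frac{a_j}{d_j}\Big)^2\ge0 .
\]
Put $\nu(E)=q^{\chi(E,E)/2}/|\Aut E|$, so that $\nu(E)\ge1/|\Aut E|$.

\emph{Step 3: extensions.} Riedtmann's formula \cite{Riedtmann} states that
\[
\sum_{E'}\frac{\#\{U'\subseteq E':U'\cong U,\ E'/U'\cong E\}}{|\Aut E'|}
=\frac{q^{\ext^1(E,U)-\hom(E,U)}}{|\Aut E|\,|\Aut U|}.
\]
By \eqref{eq:cy}, the exponent equals $\hom(U,E)-\chi(E,U)$. Summing over the isomorphism classes of modules $E'$ that have a submodule $U$ with quotient $E$, we therefore get
\begin{equation}\label{eq:nu}
\sum_{E'}\nu(E')\le q^{\hom(U,E)}\,\nu(U)\,\nu(E).
\end{equation}

\emph{Step 4: one simple module.} Let $T$ be simple, with $\hom(T,T)=h$ and $\ext^1(T,T)=\kappa h$. Since $\chi(T,T)=(2-\kappa)h\ge0$, we have $\kappa\in\{0,1,2\}$. Also $\nu(T^c)\le\xi^{-1}q^{-\kappa hc^2/2}$. Call a module \emph{$T$-primary} if all its composition factors are $T$. By \eqref{eq:nu} and induction, the modules with successive socle layers $T^{c_1},\dots,T^{c_l}$ have total $\nu$ at most
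\begin{equation}\label{eq:layers}
\xi^{-l}\,q^{h\left(\sum_jc_jc_{j+1}-\frac\kappa2\sum_jc_j^2\right)} .
\end{equation}

We claim that the exponent of $q$ is never positive for layers that occur. This is clear for $\kappa=2$. If $\kappa=0$, then $l\le1$. If $\kappa=1$, let $U$ be a non-split extension of $T$ by itself. Then $\chi(U,T)=2h$ and $\hom(U,T)=\hom(T,U)=h$, so $\Ext^1(U,T)=0$. Hence $U$ is projective among the $T$-primary modules, and each of these is a quotient of a direct sum of copies of $U$. Thus $l\le2$, and the claim follows from $2c_1c_2\le c_1^2+c_2^2$.

Summing over the compositions of $d$, the $T$-primary modules of length $d$ have total $\nu$ at most $b^d$, where $b=2/\xi$.

\emph{Step 5: all modules.} Let $\nu_d$ be the total $\nu$ of the $\Lambda$-modules of length $d$. If $E'\ne0$, then for some $i$ its largest $T_i$-primary submodule $U$ is nonzero, and $\Hom(U,E'/U)=0$. So \eqref{eq:nu} gives $\nu_d\le m\sum_{j=1}^db^j\nu_{d-j}$. By induction, $\nu_d\le(2mb)^d$.

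Let $\iota\in\Lambda$ be the projection onto $\OO_Y$, so that $\iota\Lambda\iota=A$. The functor $X\mapsto X\otimes_A\iota\Lambda$ is fully faithful by adjunction. It multiplies lengths by at most the number of generators of $\iota\Lambda$ over $A$. Hence $m_d(A)\le C^d$ for some $C$.

Finally, if $e(B)\le2$, we can take $A$ regular. Then $T=k$, $h=1$ and $\kappa=2$. The number of socle layers of a $B$-module is at most the length of $B$, and the exponent in \eqref{eq:layers} is a negative definite quadratic form in that many variables. Summing \eqref{eq:layers} gives $Z_B(1)<\infty$.
\end{proof}

\subsection{The Dichotomy}

We now show that the two previous subsections cover every ring with $q>2$. Call $f\in S$ \emph{good} if for every $N$ it is congruent modulo $\n^N$ to a resolvable element. If $B=S/I$ is finite, $S$ is complete and $I$ contains a good element, then $B$ is of Du Val type.

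Let $f\in\n^2\setminus\n^3$ have leading form $Q$. We count scalar multiples of squares and cubes of linear forms as squares and cubes. If $Q$ is a square, then in suitable parameters
\[
f\equiv uz^2+c(x,y)\pmod{z\n^2+\n^4},
\]
where $u$ is a unit and $c$ is a binary cubic form over the residue field. We call $c$ the \emph{cubic} of $f$. Put
\[
J=(xyz,\ x^3z,\ y^2z,\ x^2y^2,\ x^4y,\ x^6),
\]
so that $S_{\ge6}=(z^2,y^3)+J$ for $w=(1,2,3)$.

\begin{lemma}\label{lem:good}
An element $f\in\n^2\setminus\n^3$ is good in each of the following cases.
\begin{enumerate}
\item[(i)] $Q$ is not a square.
\item[(ii)] $Q$ is a square, and $c$ is neither zero nor a cube.
\item[(iii)] $f\in uz^2+vy^3+\alpha x^2z+\varepsilon x^3y+\eta x^5+J$, where $u$, $v$ and at least one of $\alpha,\varepsilon,\eta$ are units.
\end{enumerate}
If $Q$ is a square, $c$ is a nonzero cube and $f$ is not good, then $f\in uz^2+vy^3+J$ for suitable parameters and units $u,v$.
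\end{lemma}

\begin{proof}
Let $f'=f/x^2$, viewed in the local ring of the blow-up with parameters $x$, $y'=y/x$, $z'=z/x$. Roots of binary forms are taken over the algebraic closure. A unique multiple root or singular point is rational, because the residue field is perfect.

\emph{Step 1: one blow-up.} The conic $Q=0$ is a Cartier divisor on the strict transform, so it is singular at every singular closed point of the latter. If the conic is smooth, $f$ is therefore resolvable. If it is singular and $Q$ is not a square, we may choose parameters such that $Q=Q(y,z)$ has distinct roots. We then say that $f$ has \emph{type A}. In this case $f$ is resolvable whenever $f'$ is.

If $Q$ is a square, then on the $x$-chart $f/x^2=uz'^2+xh$ with $h\equiv c(1,y')$ modulo $(x,z')$, and likewise on the $y$-chart. So the singular closed points are the roots of $c$ on the line $z=0$, and at a simple root the new conic is smooth. Hence $f$ is resolvable if $c\ne0$ has distinct roots. If $c\ne0$ has a multiple root, we may assume that $y^2$ divides $c$. Then $f$ is again resolvable whenever $f'$ is. We say that $f$ has \emph{type D} if $c$ is a nonzero multiple of $xy^2$.

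\emph{Step 2: a resolvable family.} Suppose that $f=uz^2+x(ax+bz+u'y^m)$, where $u,u'$ are units, $m\ge1$ and $Q$ is not a square. We claim that $f$ is resolvable. For $m=1$ the conic is smooth. For $m>1$, $f$ has type A with $x$ and $y$ exchanged, and its transform has the same shape with $m-1$ in place of $m$. The claim follows by induction.

\emph{Step 3: a normal form.} Let $Q$ be a square and let $c\ne0$ be divisible by $y^2$. By Step 2, $f'$ is resolvable unless its leading form is a square. This covers case (iii) when $\alpha$ is a unit. If the leading form of $f'$ is a square, then after adding a multiple of $x^2$ to $z$ it is a multiple of $z'^2$. Thus the terms $x^2z$ and $x^4$ disappear from $f$, and
\begin{equation}\label{eq:nf}
f\in uz^2+vy^3+\theta xy^2+\varepsilon x^3y+\eta x^5+J ,
\end{equation}
where $\theta$ or $v$ is a unit. Those of $\theta,\varepsilon,\eta$ that are not units may be taken to be zero. Substituting gives
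\begin{equation}\label{eq:nf2}
f'\in uz'^2+x(\theta y'^2+\varepsilon xy'+\eta x^2)+vxy'^3+x\,(y'z',\ xz',\ xy'^2,\ x^2y',\ x^3).
\end{equation}
In particular, the cubic of $f'$ is $x(\theta y'^2+\varepsilon xy'+\eta x^2)$.

\emph{Step 4: cubes.} Suppose that $\theta=0$ in \eqref{eq:nf}, so that $v$ is a unit, and that $(\varepsilon,\eta)\ne(0,0)$. After exchanging the roles of $x$ and $y'$, the element \eqref{eq:nf2} again has the form \eqref{eq:nf}. The residues of its coefficients $(v,\theta,\varepsilon,\eta)$ are those of $(\eta,\varepsilon,v,0)$. If $\varepsilon$ is a unit, the next cubic has the form $xy(\varepsilon y+vx)$, with distinct roots, so $f$ is resolvable. If $\varepsilon=0$, then $f'$ falls under the case just treated. This proves (iii) and the last assertion of the lemma.

\emph{Step 5: types A and D.} For (i) and (ii), it remains to consider an element $f$ of type A or D that is not resolvable. Then $f'$ is not resolvable either. After adding multiples of $x^2$ to $y$ and $z$, which does not affect the type of $f$, the element $f'$ has the same type with respect to $x,y',z'$. For type A, this holds because the leading form of $f'$ restricts to $Q$ on $x=0$. For type D, it follows from Step 3, since the cubic of $f'$ must have a multiple root.

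Iterating, for any $j$ we find parameters of $S$ such that $f_i=f/x^{2i}$ is not resolvable and has this type with respect to $x,\ y/x^i,\ z/x^i$, for all $i\le j+1$.

In type A, add $x^{2j+3}$ to $f$. The transforms with $i\le j$ keep their type. The next one becomes $f_{j+1}+x$, which has order one.

In type D, add $x^{j+2}y$ to $f$. The transforms with $i<j$ keep their type. The cubic of the $j$-th transform takes the form $xy(\theta y+x)$, with distinct roots.

In both cases the new element is resolvable and congruent to $f$ modulo $\n^j$.
\end{proof}

\begin{proposition}\label{prop:dich}
If a finite local ring $B$ is neither obstructed nor of Du Val type, then $q=2$ and $B\cong S/I$ with $I\subseteq S_{\ge5}$ for $w=(1,2,3)$.
\end{proposition}

\begin{proof}
We have $e(B)\le3$, so $B\cong S/I$ with $S$ complete. The ideal $I$ contains no good element, so $I\subseteq\n^2$. Since $B$ is not obstructed, $I\not\subseteq\n^3$. By Lemma \ref{lem:good}, every element of $I$ of order two has a square as its leading form, and its cubic is zero or a cube.

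Suppose first that all these cubics vanish. Take $f\in I$ of order two, with leading form a multiple of $z^2$. Then $f\in S_{\ge4}$ for $w=(1,1,2)$, whereas $I\not\subseteq S_{\ge4}$. Multiplying a suitable element by a power of $x$, we find $g\in I$ of weight exactly $3$. Its weighted initial form is $z\,l(x,y)+c(x,y)$, with $l$ linear and $c$ cubic. Adding $f$ if necessary, we may assume that $z^2$ has a unit coefficient in $g$. If $l\ne0$, the leading form of $g$ is not a square. If $l=0$, the cubic of $g$ is nonzero. Both are contradictions.

Hence some cubic is nonzero. By Lemma \ref{lem:good}, $I$ contains an element $f\in uz^2+vy^3+J$ with $u,v$ units. Take $w=(1,2,3)$. As $I\not\subseteq S_{\ge6}$, multiplication by a power of $x$ gives an element $g\in I$ of weight exactly $5$, say
\[
g\in a_1yz+a_2xy^2+a_3x^2z+a_4x^3y+a_5x^5+a_6z^2+a_7y^3+J .
\]
Here at least one of $a_1,\dots,a_5$ is a unit.

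If $q>2$, adding a suitable multiple of $f$ makes both $a_6$ and $a_7$ units. The same is possible for $q=2$ if $I\not\subseteq S_{\ge5}$. Indeed, we can then take $g\in xS_{\ge4}$, so that $a_6,a_7\in\n$. Once $a_6$ and $a_7$ are units, $g$ is good by Lemma \ref{lem:good}: use (i) if $a_1$ is a unit, otherwise (ii) if $a_2$ is a unit, and otherwise (iii). This contradiction shows that $q=2$ and $I\subseteq S_{\ge5}$.
\end{proof}

\section{The Density of Free Modules of Given Rank}\label{sec:dens}

We first show that no ring improves on the threshold of a chain ring.

\begin{theorem}\label{thm:general}
Let $r=\dim_k\soc\R$. The free modules are dense at every rate below $1/(2s)$ and sparse at every rate above $1/(r+1)$. In particular, $0<\tau(\R)\le1/2$.
\end{theorem}

\begin{proof}
Each submodule of $\R^K$ has at most $q^{sK}$ maximal submodules. Hence at most $q^{sKj}$ submodules $L$ have colength $j$, and each of them satisfies $|X^*|\le q^{sj}$. By \eqref{eq:L},
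\[
\varphi(n,K)^{-1}\le1+\xi^{-1}\sum_{j\ge1}q^{j(2sK-n)},
\]
which gives the first claim. For the second, the terms $X=0$ and $X=k$ of \eqref{eq:count} show that, for $n-K\ge e(\R)-1$,
\begin{equation}\label{eq:k}
\varphi(n,K)^{-1}\ge1+\frac{\xi^2}{q-1}\,q^{(r+1)K-n}.\qedhere
\end{equation}
\end{proof}

\begin{theorem}\label{thm:main}
Let $\R$ be a finite commutative local ring that is not a field, with residue field of size $q$.
\begin{enumerate}
\item Suppose that $\R$ is Frobenius and $\Rb$ is of Du Val type. Along any sequence with $K,n-K\to\infty$, we have $\varphi(n,K)\to1$ if and only if $n-2K\to\infty$. In particular, $\tau(\R)=1/2$.
\item Suppose that $\R$ is not Frobenius, or that $\Rb$ is obstructed. Then the free modules are sparse at every rate $\rho\ge0.499$.
\item If $q>2$, then $\R$ falls under exactly one of these two cases. The same holds for $q=2$, unless $\R$ is Frobenius and $\Rb\cong S/I$ with $I\subseteq S_{\ge5}$ for $w=(1,2,3)$.
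\end{enumerate}
\end{theorem}

\begin{proof}
(1) By \eqref{eq:frob} and Proposition \ref{prop:few},
\[
\varphi(n,K)^{-1}\le1+\xi^{-1}\sum_{d\ge1}\big(Cq^{2K-n}\big)^d,
\]
which tends to $1$ if $n-2K\to\infty$. The converse follows from \eqref{eq:k}.

(2) By Theorem \ref{thm:general}, we may assume that $\R$ is Frobenius and $\rho\le1/2$. Apply Proposition \ref{prop:many} to $B=\Rb$, using the first row of Table \ref{tab} only when $e\ge4$. In each case
\[
D\ge4\qquad\text{and}\qquad\frac{\gamma}{\lambda D}\ge\frac1{144}.
\]
Let $g$ be the largest even integer not exceeding $(n-K)/D$. For large $n$ we have $g\le K$. The preimage in $\R^g$ of each submodule $L$ has at most $Dg+g$ generators, since the socle of $\R$ is cyclic. So the quotient $X$ has $\mu(X)\le K$ and $\delta(X)\le Dg\le n-K$. Now \eqref{eq:frob} gives
\[
\varphi(n,K)^{-1}\ge\xi^2\,q^{\,g\,(\gamma g-\lambda(n-2K))}.
\]
The limit of $\gamma g/(\lambda n)$ is at least $(1-\rho)/144\ge1/288$. The limit of $(n-2K)/n$ is at most $1/500$. Hence the exponent grows quadratically in $n$, and $\varphi(n,K)\to0$.

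(3) The two cases exclude each other by their conclusions. The rest is Proposition \ref{prop:dich}.
\end{proof}

It remains to look at the critical rate itself. Here the class of rings is smaller.

\begin{theorem}\label{thm:window}
If $\R$ is Frobenius, then for every integer $u$,
\[
\lim_{K\to\infty}\varphi(2K+u,K)=Z_{\Rb}(q^{-u})^{-1},
\]
where the right side is $0$ if the series diverges. For any $\R$, the limit of $\varphi(2K,K)$ is positive if and only if $\R$ is Frobenius and $e(\R)\le2$. If $\R$ is a chain ring, this limit equals
\[
\Bigg(\sum_{N_1\ge\dots\ge N_{s-1}\ge N_s=0}\frac{q^{-N_1^2-\dots-N_{s-1}^2}}{\prod_{i=1}^{s-1}(1/q)_{N_i-N_{i+1}}}\Bigg)^{-1},
\]
which is the lower bound $AGI(1/q,s)^{-1}$ of \cite[Theorem 12]{BHKW}.
\end{theorem}

\begin{proof}
The first formula follows from \eqref{eq:frob}, by dominated convergence if the series converges and by Fatou's lemma if it diverges.

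If $\R$ is not Frobenius, then $\varphi(2K,K)\to0$ by Theorem \ref{thm:general}. Let $\R$ be Frobenius. If $e(\R)\le2$, then $Z_{\Rb}(1)<\infty$ by Proposition \ref{prop:few}. If $e(\R)\ge3$, the first row of Table \ref{tab} gives $m_{2g}(\Rb)\ge1$ for every even $g$, so $Z_{\Rb}(1)=\infty$.

For a chain ring, the $\Rb$-modules correspond to the shapes $N_1\ge\dots\ge N_{s-1}$. The module of this shape has $q^{\sum N_i^2}\prod_i(1/q)_{N_i-N_{i+1}}$ automorphisms \cite[Chapter II]{Mac}, which gives the last formula.
\end{proof}

\section{Connections to Coding Theory}\label{sec:codes}

A uniformly random $K\times n$ matrix over $\R$ generates a free code of rank $K$ with probability $(1/q)_n/(1/q)_{n-K}$, and all free codes of rank $K$ are equally likely. So, as $n-K\to\infty$, the total variation distance between this ensemble and the uniform distribution on codes of rank $K$ is $1-\varphi(n,K)+o(1)$. Our results thus say when random generator matrices model typical codes of a given rank. For the following alphabets the answer is explicit, with no restriction on $q$.

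\begin{corollary}\label{cor:platonic}
Let $a,b,c\ge2$, and let $\R$ be
\[
(\Z/p^a\Z)[y,z]/(y^b,z^c)\qquad\text{or}\qquad\F_q[x,y,z]/(x^a,y^b,z^c).
\]
If $1/a+1/b+1/c>1$, then $\tau(\R)=1/2$. Otherwise the free codes are sparse at every rate $\rho\ge0.499$.
\end{corollary}

\begin{proof}
In both cases $\R=S/(x^a,y^b,z^c)$ is Frobenius, and $\Rb=S/I$ with
\[
I=(x^a,\ y^b,\ z^c,\ x^{a-1}y^{b-1}z^{c-1}).
\]
After permuting the parameters, we may assume that $a\ge b\ge c$.

If $1/a+1/b+1/c>1$, then either $b=c=2$, or $(b,c)=(3,2)$ and $a\le5$. Accordingly, $I$ contains $z^2+xy^2$ or $z^2+y^3+x^5$. Both are good by Lemma \ref{lem:good}, so $\Rb$ is of Du Val type.

Otherwise $(a,b,c)$ is componentwise at least $(3,3,3)$, $(4,4,2)$ or $(6,3,2)$. Then $I\subseteq S_{\ge|w|}$ for $w=(1,1,1)$, $(1,1,2)$ or $(1,2,3)$, respectively. In each case Theorem \ref{thm:main} applies.
\end{proof}

For example, $(\Z/32\Z)[y,z]/(y^3,z^2)$ has threshold $1/2$, while $(\Z/64\Z)[y,z]/(y^3,z^2)$ does not.

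\begin{corollary}
Let $G$ be a nontrivial finite abelian $p$-group and let $q$ be a power of $p$. Then $\tau(\F_q[G])=1/2$ if and only if $G$ is generated by at most two elements, or $G\cong C_{2^m}\times C_2\times C_2$ for some $m\ge1$. In particular, $\F_2[u_1,\dots,u_m]/(u_1^2,\dots,u_m^2)$, with $m\ge1$, has threshold $1/2$ exactly for $m\le3$.
\end{corollary}

\begin{proof}
The ring $\F_q[G]$ is Frobenius, and its embedding dimension is the minimal number of generators of $G$. If this number is at most two or at least four, apply Theorem \ref{thm:main}. If it is three, apply Corollary \ref{cor:platonic}, with $a,b,c$ the orders of the cyclic factors.
\end{proof}

\section{Conclusion}\label{sec:concl}

Two questions remain. The first concerns the residue field $\F_2$. The last step in the proof of Proposition \ref{prop:dich} needs a third scalar. It fails, for instance, for the ideal $(z^2+x^5,\,y^3+x^5)+\n^6$ of $\F_2[[x,y,z]]$, although this ideal acquires a good element over $\F_4$.

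\begin{problem}
Let $\R$ be Frobenius with $q=2$, and suppose that $\Rb$ is neither obstructed nor of Du Val type. Is $\tau(\R)=1/2$?
\end{problem}

The second concerns the rings with $\tau(\R)<1/2$. We have not optimized the constant $0.499$, and for these rings we have not shown that a single rate separates density from sparsity.

\begin{problem}
Are the free modules sparse at every rate above $\tau(\R)$? What is the supremum of the thresholds smaller than $1/2$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{BSV} T. Bozec, O. Schiffmann and E. Vasserot. On the number of points of nilpotent quiver varieties over finite fields. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53, 2020.

\bibitem{BHKW} E. Byrne, A.-L. Horlemann, K. Khathuria and V. Weger. Density of free modules over finite chain rings. arXiv:2106.09403, 2021.

\bibitem{Cohen} H. Cohen. On the $p^k$-rank of finite abelian groups and Andrews' generalization of the Rogers--Ramanujan identities. \emph{Indag. Math.} 47, 1985.

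\bibitem{CL} H. Cohen and H. W. Lenstra. Heuristics on class groups of number fields. In \emph{Number Theory, Noordwijkerhout 1983}, Lecture Notes in Math. 1068. Springer, 1984.

\bibitem{CY} A. Craw and R. Yamagishi. Hilbert schemes of points on canonical surfaces. arXiv:2607.08913, 2026.

\bibitem{DO} J. Dousse and R. Osburn. A $q$-multisum identity arising from finite chain ring probabilities. arXiv:2111.11123, 2021.

\bibitem{FF} W. Feit and N. J. Fine. Pairs of commuting matrices over a finite field. \emph{Duke Math. J.} 27, 1960.

\bibitem{HWW} A.-L. Horlemann, V. Weger and N. Willenborg. On the density of codes over finite chain rings. arXiv:2212.09568, 2022.

\bibitem{Huang} Y. Huang. Mutually annihilating matrices, and a Cohen--Lenstra series for the nodal singularity. arXiv:2110.15566, 2021.

\bibitem{Iar} A. Iarrobino. Reducibility of the families of $0$-dimensional schemes on a variety. \emph{Invent. Math.} 15, 1972.

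\bibitem{Lipman} J. Lipman. Rational singularities, with applications to algebraic surfaces and unique factorization. \emph{Publ. Math. IH\'ES} 36, 1969.

\bibitem{Lusztig} G. Lusztig. Quivers, perverse sheaves, and quantized enveloping algebras. \emph{J. Amer. Math. Soc.} 4, 1991.

\bibitem{Mac} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}, second edition. Oxford University Press, 1995.

\bibitem{Riedtmann} C. Riedtmann. Lie algebras generated by indecomposables. \emph{J. Algebra} 170, 1994.

\bibitem{Saito} K. Saito. Einfach-elliptische Singularit\"aten. \emph{Invent. Math.} 23, 1974.

\bibitem{VdB} M. Van den Bergh. Three-dimensional flops and noncommutative rings. \emph{Duke Math. J.} 122, 2004; arXiv:math/0207170.

\end{thebibliography}

\end{document}
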